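# Optimal Search and Stop with Unequal Rewards: Which Boxes to Give Up, and When

Claude

*Autonomous unpublished manuscript*

## Abstract

An object lies in box $i$ with probability $p_i$, $i=1,\dots,m$. Searching box $i$ costs $c_i>0$ and detects an object lying there with probability $\alpha_i$. Detection earns $R_i\ge0$, and the searcher may stop at will. Ross proved that a box with the largest $\alpha_ip_i/c_i$ should be searched either now or never. We determine which alternative holds, for arbitrary rewards, in terms of a single parameter. An optimal strategy of finite length searches that box exactly when $\alpha_ip_i(R_i+b)>c_i$, where $b$ is the total cost of the searches it is still prepared to make. Otherwise it gives the box up for good. The sets of searches made by these strategies all lie on one chain, which a greedy rule constructs. Boxes are given up in order of increasing reward, and Ross's theorem for equal rewards remains true whenever $R_i-R_j\le c_i$ for all $i,j$. This margin is sharp.

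For rational data the chain yields an $\varepsilon$-optimal strategy in time polynomial in the input length, $\sum_{\alpha_i>0}1/\alpha_i$ and $\log(1/\varepsilon)$. In contrast, deciding exactly whether stopping is optimal is coNP-hard, even with unit costs, equal rewards and all $\alpha_i\ge 1/2$.

## 1. Introduction and Summary

We study the following model of Ross [14]. One of $m$ boxes contains an object, with prior probabilities $P=(p_1,\dots,p_m)$. Each search of box $i$ costs $c_i>0$. If the object is there, the search detects it with probability $\alpha_i\in[0,1]$, and the process ends with a reward $R_i\ge0$. The searcher may also quit at any time. The aim is to minimize the *risk*, which is expected cost less expected reward. We call $\alpha_ip_i/c_i$, evaluated at the current posterior probabilities, the *index* of box $i$.

When quitting is forbidden, Blackwell's strategy $\delta_\infty$, which always searches a box of largest index, is optimal (see [12]). Chew [5] allowed quitting at a penalty, with unit costs. Ross [14, Theorems 5.2 and 5.4] proved two statements:

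- For general rewards, either it is optimal to begin with a given box of largest index, or no optimal strategy ever searches that box.
- For equal rewards, it is optimal either to search a box of largest index or to stop.

Chew [6] later showed, in a model equivalent to one with equal rewards and under a restriction on the penalty, that an $m$-stage look-ahead determines when to stop. Ross's first statement does not say which alternative occurs, or what to do when the box of largest index is not searched. We know of no later work that answers these questions, and they are the subject of this paper.

Section 2 reduces the problem to the choice of a set of searches, and Section 3 computes the effect of adding one search to such a set. Section 4 disposes of three natural conjectures. Section 5 contains the main results. Every optimal strategy of finite length is a myopic rule with one parameter, and its set of searches lies on a greedily constructed chain. Moreover, once box $j$ has been passed over, only boxes with $R_i-c_i>R_j$ are searched. Both of Ross's statements follow. Section 6 shows that the best risk along the chain converges geometrically to the optimal risk, and attains it within an explicit number of steps in two cases. Section 7 shows that the exact stopping question is coNP-hard in general.

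## 2. Optimal Plans

A strategy is a sequence $\delta=(\delta_1,\dots,\delta_s)$ of boxes, of length $0\le s\le\infty$, which is followed until the object is found or the sequence ends. Instructions reached with probability zero are erased. We write $f(P,\delta)$ for the risk and put $f(P)=\inf_\delta f(P,\delta)\le0$. We use one result from [14, Section 2]: the infimum is attained.

Call the $k$th search of box $i$ the *look* $e=(i,k)$, and put

$$q_e=p_i\alpha_i(1-\alpha_i)^{k-1},\qquad c_e=c_i,\qquad R_e=R_i ,$$

with $0^0=1$. Treating looks as separate items is a standard device; see Kadane [9]. A strategy whose looks are $e_1,e_2,\dots$ has risk

$$f(P,\delta)=\sum_n c_{e_n}\Big(1-\sum_{l<n}q_{e_l}\Big)-\sum_n q_{e_n}R_{e_n}. \tag{1}$$

Let $E$ be the set of looks with $q_e>0$. We assume $E\neq\emptyset$, since otherwise one stops at once. For $e\in E$ let

$$t_e=c_e/q_e .$$

Within a box $t_e$ increases strictly with $k$, and only finitely many $t_e$ lie below any given bound. For $S\subseteq E$ write $q(S)=\sum_{e\in S}q_e\le1$ and $C(S)=\sum_{e\in S}c_e$.

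A *plan* is a set $S\subseteq E$ which contains, with each of its looks, all earlier looks in the same box. The first look of a box that lies in $E\setminus S$, if there is one, is called a *next look* for $S$.

Suppose that the looks of a finite plan $U$ with $q(U)<1$ have failed, and let $p'$ be the posterior vector. If $e$ is the next look of box $i$, Bayes' rule gives

$$\frac{c_i}{\alpha_ip_i'}=t_e\,(1-q(U)). \tag{2}$$

A box with no next look has index zero. Thus a larger index means a smaller $t_e$.

**Lemma 2.1.** The looks of an optimal strategy form a plan $S$ and are made in nondecreasing order of $t_e$. If $S$ is infinite, then $S=E$ and $q(E)=1$.

*Proof.* If a look has $q_e=0$, so do all later looks in its box. Deleting all such looks removes positive terms from (1) and changes no other term. Hence an optimal strategy has none.

The order comes from the usual interchange argument [14, Lemma 5.1]. If $g$ immediately follows $e$ and $t_g<t_e$, the two looks are in different boxes. Exchanging them changes (1) by $q_ec_g-q_gc_e=q_eq_g(t_g-t_e)<0$.

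Finally, if $S$ is infinite and $q(S)<1$, the first series in (1) diverges. So $q(S)=1$, which forces $S=E$. Q.E.D.

An *ordering* of a plan $S$ is a strategy that makes the looks of $S$ in nondecreasing order of $t_e$. Ties occur in finite groups, and exchanging adjacent tied looks leaves (1) unchanged. All orderings of $S$ therefore have the same risk $F(S)$. For finite $S$,

$$F(S)=\sum_{e\in S}q_e(t_e-R_e)-\sum_{\{e,g\}\subseteq S}q_eq_g\max(t_e,t_g), \tag{3}$$

where the second sum is over unordered pairs of distinct looks.

Call $S$ *optimal* if $F(S)=f(P)$. The optimal strategies are exactly the orderings of the optimal plans. By (2), an optimal strategy of infinite length is $\delta_\infty$, with some way of breaking ties.

## 3. The Marginal Risk

For a finite plan $S$, a number $t\ge0$ and a look $e\in E$, define

$$H_S(t)=t-\sum_{g\in S}q_g(t-t_g)^+,\qquad K_S(e)=H_S(t_e)-R_e .$$

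We call $K_S(e)$ the *key* of $e$.

**Lemma 3.1.**

(a) $H_S$ is continuous and piecewise linear, with slope at least $1-q(S)\ge0$. If $e\in S$, it is strictly increasing on $[0,t_e]$.

(b) If $U\subseteq S$, then $H_U(t)\ge H_S(t)$. Equality holds if $t_g\ge t$ for all $g\in S\setminus U$.

(c) If $t_g\le t$ for all $g\in S$, then $H_S(t)=t(1-q(S))+C(S)$.

*Proof.* Away from the break points, the slope is $1-q(\{g\in S:t_g<t\})$. This is at least $1-q(S)$, and it is at least $q_e$ when $e\in S$ and $t<t_e$. Parts (b) and (c) follow from the definition and the identity $q_gt_g=c_g$. Q.E.D.

**Lemma 3.2.** If $e$ is a next look for the finite plan $S$, then

$$F(S\cup\{e\})-F(S)=q_e\,[K_S(e)-C(S)]. \tag{4}$$

*Proof.* By (3), the difference is $q_e\big[t_e-R_e-\sum_{g\in S}q_g\max(t_e,t_g)\big]$. Now use $q_g\max(t_e,t_g)=c_g+q_g(t_e-t_g)^+$. Q.E.D.

The key of $e$ depends only on the looks that precede $e$. The looks that follow it enter (4) only through $C(S)$, which is the same number for every $e$. The main theorems rest on this separation.

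**Lemma 3.3.** If $S$ is a finite optimal plan, then

$$K_S(e)\le C(S)-c_e\quad(e\in S),\qquad\quad K_S(e)\ge C(S)\quad(e\in E\setminus S). \tag{5}$$

*Proof.* For a next look, the second inequality follows from (4).

Let $e$ be the last look of $S$ in some box. Then $U=S\setminus\{e\}$ is a plan, and (4) gives $K_U(e)\le C(U)=C(S)-c_e$. Also $K_U(e)=K_S(e)$ by Lemma 3.1(b).

By Lemma 3.1(a), keys are nondecreasing along each box. The two inequalities therefore extend to all the other looks. Q.E.D.

## 4. Counter-Examples

The following conjectures would each simplify the problem.

1. One may select a set of boxes at the outset, and then search a box of largest index within this set until stopping.
2. A plan is optimal if neither adding nor deleting one look improves it.
3. If the rewards differ by less than twice the smallest cost, it is optimal to search a box of largest index or to stop.

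All three are false.

**Example 1.** Let

$$P=(4/5,\,1/5),\qquad \alpha=(1/2,\,1),\qquad c=(1,\,5),\qquad R=(0,\,20).$$

The looks of box 1 have $t=2.5,\,5,\,10,\,20,\,40,\dots$, and the single look of box 2 has $t=25$. A plan omitting box 2 has nonnegative risk. The plan consisting of box 2 and $n$ looks in box 1 has the following risk.

| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| risk | $1$ | $0$ | $-0.4$ | $-0.5$ | $-0.45$ |

Further looks in box 1 come after box 2 and only add cost. Thus $(1,1,1,2)$ is the only optimal strategy.

After three failures the posterior is $(1/3,2/3)$, and the indices are $1/6>2/15$. So box 1 is used and then given up while it still has the largest index, which refutes Conjecture 1. Either look alone has risk $1$, so the empty plan refutes Conjecture 2.

**Example 2.** Take any $c_1,c_2>0$ and $0<\eta<c_1$, and let

$$\alpha_1=\alpha_2=1,\qquad R_1=c_1-\eta,\qquad R_2=c_1+c_2+\eta .$$

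At $p_i=c_i/(c_1+c_2)$, searching only box 1 has positive risk. Searching only box 2 has risk $-p_2\eta$. Searching both, in either order, has risk $-p_2\eta+p_1\eta$. The only optimal strategy therefore searches box 2 and stops.

By continuity this remains true when $p_1$ is raised slightly, and then box 1 has strictly the larger index. Here $R_2-R_1=c_2+2\eta$, so equal costs and a small $\eta$ refute Conjecture 3.

## 5. Main Theorems

We need two constructions. The first is a search rule depending on a real number $b$.

**The rule $\sigma(b)$.** Start with all boxes open and a counter $\beta=b$. Pick an open box $i$ of largest index, and test, at the current posterior probabilities, whether

$$\alpha_ip_i\,(R_i+\beta)>c_i . \tag{6}$$

If so, search box $i$ and subtract $c_i$ from $\beta$. If not, close box $i$ permanently. Repeat until the object is found or all boxes are closed.

A *run* of $\sigma(b)$ is the strategy obtained from some way of breaking ties.

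**The greedy chain.** Let $A_0=\emptyset$. Obtain $A_{n+1}$ by adding to $A_n$ a next look $e$ that minimizes

$$\frac{F(A_n\cup\{e\})-F(A_n)}{q_e}.$$

By (4), this is a next look of smallest key $K_{A_n}(e)$. Ties are broken arbitrarily. If $A_n=E$, put $A_{n+1}=E$. The order in which looks join the chain need not be the order in which they are made.

To connect the two constructions, call a finite plan $S$ *$b$-consistent* if

$$S=\{e\in E:K_S(e)<b\}.$$

**Lemma 5.1.** If $S$ is $b$-consistent, then $S=A_n$, where $n$ is the least integer such that no next look $e$ for $A_n$ has $K_{A_n}(e)<b$. In particular, there is at most one $b$-consistent plan.

*Proof.* Suppose $A_k\subseteq S$, as is true for $k=0$. By Lemma 3.1(b),

$$K_{A_k}(g)\ge K_S(g)\ge b\qquad\text{for all } g\in E\setminus S. \tag{7}$$

If $A_k\ne S$, choose $e\in S\setminus A_k$ with $t_e$ least. The earlier looks in its box belong to $S$ and have smaller $t$, so they belong to $A_k$. Hence $e$ is a next look for $A_k$. The equality case of Lemma 3.1(b) gives

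$$K_{A_k}(e)=K_S(e)<b .$$

The greedy choice thus has key below $b$, and by (7) it belongs to $S$. So the chain stays inside $S$ until it equals $S$. At that point (7) shows that no next look has key below $b$. Q.E.D.

**Lemma 5.2.** For every real $b$ there is a $b$-consistent plan $S(b)$. It is nondecreasing in $b$, and the runs of $\sigma(b)$ are exactly its orderings.

*Proof.* Follow a run for as long as its searches fail. A box with no next look has index zero and fails (6). Any other test concerns a next look, and by (2) these looks are tested in nondecreasing order of $t$.

Suppose $e$ is tested when the looks already made form the plan $U$. Then $\beta=b-C(U)$, and by (2) the test reads

$$t_e(1-q(U))+C(U)-R_e<b .$$

By Lemma 3.1(c), this says $K_U(e)<b$. Passing the test requires $C(U)<b+\max_iR_i$, so the plan $S$ of the run is finite. All looks in $S\setminus U$ have $t\ge t_e$, whence $K_U(e)=K_S(e)$.

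It follows that $K_S(e)<b$ for $e\in S$. If $e\in E\setminus S$, then $q(S)<1$, so the run ended by closing every box. The box of $e$ was closed at a look $g$ with $t_g\le t_e$, and so $K_S(e)\ge K_S(g)\ge b$. Thus $S$ is $b$-consistent.

By Lemma 5.1, all runs have the same plan $S(b)$, and this plan is nondecreasing in $b$. A tested look passes exactly when it belongs to $S(b)$. The freedom in breaking ties is therefore just the freedom to arrange the tied looks of $S(b)$. Q.E.D.

**Theorem 5.3.** Let $\delta=(\delta_1,\dots,\delta_s)$ be any optimal strategy. If $s=\infty$, then $\delta$ always searches a box of largest index. If $s<\infty$, put $b=c_{\delta_1}+\dots+c_{\delta_s}$. Then:

(a) $\delta$ is a run of $\sigma(b)$, and every run of $\sigma(b)$ is optimal.

(b) The plan of $\delta$ is $A_s$, however ties were broken in constructing the greedy chain.

*Proof.* The case $s=\infty$ was settled in Section 2. Otherwise let $S$ be the plan of $\delta$, so that $b=C(S)$. By (5), $S$ is $b$-consistent. Lemma 5.1 gives (b) and shows that $S=S(b)$. Lemma 5.2 then gives (a). Q.E.D.

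In (a), the counter $\beta$ is the cost of the searches that $\delta$ is still prepared to make. So the optimal searcher acts myopically, but as though finding the object also earned this amount. Test (6) decides between Ross's two alternatives.

Not every $b$ with $C(S(b))=b$ is optimal, as $b=0$ in Example 1 shows. Part (b) reduces the choice of $b$ to a comparison along one chain: of all plans with $s$ looks, only $A_s$ can be optimal. In Example 1 the chain takes its looks from boxes $1,2,1,1,1,\dots$, and $A_4$ is the optimal plan.

The next theorem involves no parameter. Say that box $j$ is *passed over* when a box of strictly smaller index is searched.

**Theorem 5.4.** Suppose an optimal strategy passes over box $j$ at some stage. Then it never searches $j$ again, and every box $i$ that it searches at that stage or later satisfies

$$R_i-c_i>R_j .$$

*Proof.* Let $S$ be the plan of the strategy. At the stage in question box $j$ has positive index, so it has a next look $g$. By (2) and Lemma 2.1, every look $e$ made at that stage or later has $t_e>t_g$. Hence $g\notin S$, and $j$ is not searched again.

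Since $S\ne E$, the plan $S$ is finite. For any such $e$, (5) and Lemma 3.1(a) give

$$R_j+C(S)\le H_S(t_g)<H_S(t_e)\le R_e-c_e+C(S).$$

Q.E.D.

Thus boxes are given up in order of increasing reward. Precisely, the levels $\ell_n=\min_{l\ge n}R_{\delta_l}$ are nondecreasing, and the $n$th search has the largest index among all boxes whose reward is at least $\ell_n$.

**Corollary 5.5.** No optimal strategy passes over a box $j$ with $R_j\ge\max_i(R_i-c_i)$. In particular, if

$$R_i-R_j\le c_i\qquad\text{for all } i,j, \tag{8}$$

then at each stage every optimal strategy searches a box of largest index or stops.

This is immediate from Theorem 5.4. Ross's Theorem 5.4, which itself extends Chew's result [5], concerns the case in which the left side of (8) is zero. Example 2 shows that no positive amount can be added to the right side.

**Corollary 5.6.** Suppose a penalty $\gamma\ge0$ is charged for quitting without the object. The same greedy chain serves for all $\gamma$. If $S$ is optimal for $\gamma$ and $S'$ is optimal for $\gamma'>\gamma$, then $S\subseteq S'$.

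*Proof.* The risk becomes $F(S)+\gamma(1-q(S))$. As Ross observed, this amounts, up to a constant, to adding $\gamma$ to every reward. All keys then fall by $\gamma$, so the chain is unchanged.

Each of $S,S'$ is on the chain or equals $E$, so one contains the other. Adding the two optimality inequalities gives $(\gamma'-\gamma)(q(S')-q(S))\ge0$. Since every $q_e$ is positive, $S\subseteq S'$. Q.E.D.

Two related lines of work should be mentioned. On a fixed finite set of looks, (3) is, up to sign, a half-product in the sense of Badics and Boros [3]. Its quadratic coefficients are negative, and such functions can be minimized in polynomial time by minimum cuts or submodular minimization [13, 10]. Once (3) is written down, those methods apply to any finite truncation of the problem. What the argument above adds is the single chain, the rule $\sigma(b)$ and the order of abandonment.

Building a set by marginal improvements is also the method of Chade and Smith [4] for simultaneous search. Their trials are independent, and their algorithm halts when no addition helps, which would fail in Example 1. With unequal selection costs their problem is NP-hard [1].

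## 6. Approximations to the Optimal Risk

Put

$$c=\min_ic_i,\qquad R=\max_iR_i,\qquad \rho=1+\frac{R-\min_iR_i}{c},$$

$$\Lambda=\sum_{\alpha_i>0}\frac1{\alpha_i},\qquad M=\sum_{\alpha_i>0}\frac{c_i}{\alpha_i}.$$

**Lemma 6.1.**

(a) If $a>0$, $y\ge1$ and $\alpha_i>0$, box $i$ has at most $(1+\ln y)/\alpha_i$ looks with $a\le t_e\le ay$.

(b) If $A_n\ne E$ and $\tau=\min\{t_g:g\in E\setminus A_n\}$, then $c\le t_e\le\rho\tau$ for every $e\in A_n$.

*Proof.* (a) Successive values of $t$ in box $i$, if there is more than one, have ratio $(1-\alpha_i)^{-1}\ge\exp(\alpha_i)$. The count is therefore at most $1+(\ln y)/\alpha_i\le(1+\ln y)/\alpha_i$.

(b) The lower bound holds because $q_e\le1$. Let $g$ attain $\tau$. Suppose that $e\in A_n$ has $t_e>\tau$ and was the look added to $A=A_k$. The next look $g'$ for $A$ in the box of $g$ has $t_{g'}\le\tau$. Hence $K_A(e)\le K_A(g')\le K_A(g)$, and so

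$$H_A(t_e)-H_A(\tau)\le R_e-R_g\le(\rho-1)c .$$

The slope of $H_A$ is at least $1-q(A)\ge q_g\ge c/\tau$. Therefore $t_e-\tau\le(\rho-1)\tau$. Q.E.D.

**Theorem 6.2.** For all $P$ and $n$,

$$0\le\min_{k\le n}F(A_k)-f(P)\le\frac{\rho M(R+\rho M)}{c}\,\exp\!\Big(1-\frac n\Lambda\Big). \tag{9}$$

The first $n$ steps of the chain, with their risks, can be computed in $O(m(m+n))$ arithmetic operations and comparisons.

*Proof.* Let $S$ be an optimal plan. If it is one of $A_0,\dots,A_n$, the difference in (9) is zero. Otherwise Theorem 5.3 and Lemma 2.1 show that $A_n$ is a proper subset of $S$, and $|A_n|=n$.

Let $\tau$ be as in Lemma 6.1. That lemma gives $n\le\Lambda(1+\ln(\rho\tau/c))$, that is,

$$1/\tau\le(\rho/c)\exp(1-n/\Lambda). \tag{10}$$

If $g$ is the next look of box $i$, the looks of that box outside $A_n$ have total probability $q_g/\alpha_i\le c_i/(\alpha_i\tau)$. Hence $q(S\setminus A_n)\le M/\tau$.

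Now delete the looks of $S\setminus A_n$ from an ordering of $S$. Their costs are saved, and the expected reward falls by at most $RM/\tau$. The probability of reaching a look $e\in A_n$ is unchanged if $t_e<\tau$, and rises by at most $M/\tau$ otherwise. By Lemma 6.1, the looks of the second kind have total cost at most $M(1+\ln\rho)\le\rho M$. Thus

$$F(A_n)-F(S)\le(R+\rho M)M/\tau ,$$

and (10) gives (9).

For the operation count, consider for each pair $(i,j)$ the looks of box $j$ in the current plan whose $t$ is below that of the next look of box $i$. Store their number. For each $i$, also store their total probability and total cost, summed over $j$. These totals give the key of the next look of box $i$ in constant time, and (4) updates the risk.

A step in box $l$ affects only the pairs with $i=l$ or $j=l$. The sets being counted only grow, and each of the $n$ looks enters at most $m$ of them. Boxes with no next look need no key. The total work is $O(m^2+mn)$. Q.E.D.

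For comparison, Ross bounds the error of the best $n$-search strategy by $O(1/n)$ for general rewards, and obtains a geometric bound for equal rewards [14, Theorems 3.3 and 6.2].

**Corollary 6.3.**

(a) $f(P)=\inf_nF(A_n)$. With a quitting penalty $\gamma\ge0$, stopping at once is optimal if and only if

$$\gamma\le\inf_{n\ge1}F(A_n)/q(A_n).$$

(b) For rational data and $0<\varepsilon<1$, a strategy with risk at most $f(P)+\varepsilon$ can be found in time polynomial in the input length, $\Lambda$ and $\log(1/\varepsilon)$.

(c) If every $\alpha_i$ is $0$ or $1$, an optimal strategy can be found in $O(m^2)$ operations.

(d) Suppose $p_0=\sum_{\alpha_i=0}p_i>0$. Then every optimal plan is among the $A_n$ with

$$n\le\Lambda\Big(1+\ln\max\Big\{1,\frac{R}{cp_0}\Big\}\Big).$$

*Proof.* (a) The first claim follows from (9). For the second, apply it with rewards $R_i+\gamma$, for which the chain is the same and the risks are $F(A_n)-\gamma q(A_n)$.

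(b) Take $n$ large enough for the bound in (9) to be at most $\varepsilon$. All numbers computed have length polynomial in $n$ and the input length.

(c) Here $|E|\le m$.

(d) Since $q(E)=1-p_0<1$, an optimal plan $S$ is finite. If it is nonempty, let $e$ be the last look in an ordering and put $U=S\setminus\{e\}$. By (4) and Lemma 3.1(c),

$$0\ge F(S)-F(U)=q_e\,[t_e(1-q(U))-R_e].$$

So every look of $S$ has $c\le t\le R/p_0$, and Lemma 6.1(a) applies. Q.E.D.

Part (d) is the setting of Chew [5, 6], in which the object may lie where it cannot be found. It gives an exact solution with unequal rewards and, after the penalty is added to the rewards, with any penalty.

## 7. Hardness of the Exact Stopping Question

The criterion in Corollary 6.3(a) involves infinitely many terms. Unless $\mathrm P=\mathrm{NP}$, no criterion that can be checked in polynomial time replaces it in general.

The proof uses periodic search sequences of the kind studied by Matula [12]. It also uses a Chinese remainder encoding, familiar from Stockmeyer and Meyer [15] and from the simultaneous congruences problem in periodic scheduling [11, 2].

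**Theorem 7.1.** For rational data, it is coNP-hard to decide whether stopping at once is optimal. It is also coNP-hard to decide whether $\delta_\infty$ is optimal. Both statements hold even when all costs are $1$, all rewards are equal and all $\alpha_i\ge1/2$.

*Proof.* It is NP-complete to decide whether a graph with $d$ edges has a cut of at least $k$ edges, where $1\le k\le d$ [8]. We construct a search problem in which both strategies are optimal if there is no such cut, and neither is optimal if there is one.

*The residue classes.* Give the $v$th vertex the $v$th prime $\pi_v$. By Chebyshev's estimate (see [7]), these primes are polynomially bounded in the number of vertices.

For each edge $uv$, take the two classes modulo $\pi_u\pi_v$ on which $(x\bmod\pi_u,\;x\bmod\pi_v)$ equals $(0,1)$ and $(1,0)$. List each class twice, and add the class $0\bmod1$. Write the listed classes as $r_i\bmod a_i$, with $0\le r_i<a_i$.

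For an integer $x\ge0$, let $w(x)$ be the number of listed classes containing $x$. Every edge counted by $w(x)$ leaves the vertex set $\{v:x\equiv0\bmod\pi_v\}$. Conversely, by the Chinese remainder theorem, every labelling of the vertices by $0$ and $1$ arises from some $x$. Hence

$$1\le w(x)\le W:=2d+1,\qquad \max_{x\ge0}w(x)=1+2\,(\text{size of a largest cut}). \tag{11}$$

Put also $w(-1)=2k$.

*The boxes.* Let $\lambda=10W^2$. For each listed class make a box with

$$\alpha_i=1-\lambda^{-a_i},\qquad p_i=\frac{\lambda^{-r_i}}{\alpha_iZ}.$$

Add $2k$ boxes with $\alpha_i=1$ and $p_i=\lambda/Z$. The constant $Z$ makes the probabilities sum to $1$, and all costs are $1$.

Then $q(E)=1$, and $E$ splits into *rounds* $x=-1,0,1,\dots$, where round $x$ consists of $w(x)$ looks with $q_e=\lambda^{-x}/Z$. Let $e_1,e_2,\dots$ be an ordering of $E$, and define

$$Q_n=\sum_{l>n}q_{e_l},\qquad V_n=\frac1{Q_n}\sum_{l>n}(l-n)\,q_{e_l}.$$

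Thus $V_n$ is the expected number of further searches by $\delta_\infty$ after $n$ failures. These numbers do not depend on the ordering. Let every reward equal $V_0$.

The strategy $\delta_\infty$ now has risk $0$. Stopping it after $n$ searches has risk

$$(V_0-Q_nV_n)-V_0(1-Q_n)=Q_n(V_0-V_n).$$

By Corollary 5.5, one of these strategies is optimal. So $f(P)<0$ if and only if $V_n>V_0$ for some $n$.

*Estimate of $V_n$.* Suppose $e_{n+1}$ lies in round $x$ and $h$ looks of that round remain, so that $1\le h\le W$. Dividing through by $\lambda^{-x}/Z$ gives

$$V_n=\frac{h(h+1)/2+\xi}{h+\zeta},$$

where the later rounds contribute

$$0\le\zeta\le\frac W{\lambda-1},\qquad 0\le\xi\le\sum_{y\ge1}(y+1)W^2\lambda^{-y}\le\frac{2W^2}{\lambda-2}.$$

Both $\xi$ and $\zeta(h+1)/2$ lie in $[0,1/4)$. Therefore

$$\Big|V_n-\frac{h+1}2\Big|=\frac{|\xi-\zeta(h+1)/2|}{h+\zeta}<\frac14 . \tag{12}$$

For $n=0$ we have $h=2k$, so $k+\frac14<V_0<k+\frac34$.

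If the graph has a cut of at least $k$ edges, (11) gives an $n$ with $h\ge2k+1$, and then $V_n>k+\frac34>V_0$. If it has none, then $h\le2k-1$ for every $n\ge1$, and $V_n<k+\frac14<V_0$. Hence $f(P)=0$ exactly when there is no such cut. Since stopping at once and $\delta_\infty$ both have risk $0$, this is the required equivalence.

*Size of the construction.* The moduli $a_i$ are polynomially bounded, so the $\alpha_i$ and $p_i$ can be computed in polynomial time. It remains to compute $V_0$.

For $x\ge-1$, the number of looks in rounds up to $x$ is

$$N(x)=2k+\sum_iN_i(x),\qquad N_i(x)=1+\lfloor(x-r_i)/a_i\rfloor ,$$

the sum being over the listed classes. Summation by parts gives

$$V_0=\sum_l l\,q_{e_l}=\frac{1-\lambda^{-1}}{2Z}\sum_{x\ge-1}\lambda^{-x}N(x)\,(N(x)+1).$$

On expanding, we obtain $O(d^2)$ series with terms $\lambda^{-x}N_i(x)N_j(x)$, $\lambda^{-x}N_i(x)$ or $\lambda^{-x}$.

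Split a series of the first kind according to the residue of $x$ modulo $a_ia_j$. On each residue class $N_i$ and $N_j$ are linear. Each part is thus a multiple of $\sum_{y\ge0}\phi(y)z^y$, where $z=\lambda^{-a_ia_j}$ and $\phi$ is a polynomial of degree at most two. The geometric series and its first two derivatives give this sum in closed form, as a rational number of polynomial length. The other two kinds are treated in the same way. There are polynomially many parts, so $V_0$ is rational and can be computed in polynomial time. Q.E.D.

In these instances $\Lambda\le2m$, so Corollary 6.3(b) computes $f(P)$ to $L$ binary places in time polynomial in $L$ and the input length. The difficulty lies in distinguishing $f(P)=0$ from an extremely small negative value. The theorem does not assert that it is hard to find one optimal first move.

## References

[1] Agnetis, A., R. Leus, E. Perneel and I. Salvadori, "The Unreliable Job Selection and Sequencing Problem," arXiv:2511.17105, (2025).

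[2] Baruah, S., R. Howell and L. Rosier, "On Preemptive Scheduling of Periodic, Real-Time Tasks on One Processor," *Mathematical Foundations of Computer Science*, Lecture Notes in Computer Science, Vol. 452, (1990).

[3] Badics, T. and E. Boros, "Minimization of Half-Products," *Mathematics of Operations Research*, Vol. 23, pp. 649–660, (1998).

[4] Chade, H. and L. Smith, "Simultaneous Search," *Econometrica*, Vol. 74, pp. 1293–1307, (2006).

[5] Chew, M., Jr., "A Sequential Search Procedure," *Annals of Mathematical Statistics*, Vol. 38, pp. 494–502, (1967).

[6] Chew, M., Jr., "Optimal Stopping in a Discrete Search Problem," *Operations Research*, Vol. 21, pp. 741–747, (1973).

[7] Hardy, G. H. and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th edition, Oxford University Press, (1979).

[8] Garey, M., D. Johnson and L. Stockmeyer, "Some Simplified NP-Complete Graph Problems," *Theoretical Computer Science*, Vol. 1, pp. 237–267, (1976).

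[9] Kadane, J., "Discrete Search and the Neyman–Pearson Lemma," *Journal of Mathematical Analysis and Applications*, Vol. 22, pp. 156–171, (1968).

[10] Kellerer, H., R. Sarto Basso and V. Strusevich, "Approximability Issues for Unconstrained and Constrained Maximization of Half-Product Related Functions," *Theoretical Computer Science*, Vol. 659, pp. 64–71, (2017).

[11] Leung, J. and J. Whitehead, "On the Complexity of Fixed-Priority Scheduling of Periodic, Real-Time Tasks," *Performance Evaluation*, Vol. 2, pp. 237–250, (1982).

[12] Matula, D., "A Periodic Optimal Search," *American Mathematical Monthly*, Vol. 71, pp. 15–21, (1964).

[13] Picard, J.-C. and H. Ratliff, "Minimum Cuts and Related Problems," *Networks*, Vol. 5, pp. 357–370, (1975).

[14] Ross, S., "A Problem in Optimal Search and Stop," Report ORC 68-22, University of California, Berkeley, (1968); *Operations Research*, Vol. 17, pp. 984–992, (1969). Section and theorem numbers refer to the report.

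[15] Stockmeyer, L. and A. Meyer, "Word Problems Requiring Exponential Time," *Proceedings of the Fifth ACM Symposium on Theory of Computing*, pp. 1–9, (1973).
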